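# A Potential for First-Order Equilibrium Computation in Two-Bidder Simultaneous Auctions with Pairwise Synergies

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based learning is used to compute equilibria of multi-item auctions, but little is known about it once the items interact. We study simultaneous auctions of $m$ items between two symmetric bidders with private stand-alone values and commonly known pairwise synergies. We show that these auctions have a potential: the expected welfare with every synergy halved.

For complements of bounded size, the potential yields a first-order algorithm that computes an ex ante $\varepsilon$-equilibrium from samples, in time polynomial in $m$ and $1/\varepsilon$. This covers all-pay auctions with arbitrary bounded priors, and first-price auctions under an explicit condition on the prior. Under the strict form of this condition an exact equilibrium exists. Its bid distribution is singular whenever some synergy is nonzero.

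Synergies are also an obstacle for function-space gradient ascent in softmax-smoothed markets. Fix a bid distribution that has a density and bounded marginal densities. For any nonzero synergy and small temperature $\lambda$, every rest point that is close to it in total variation, with marginals bounded at scale $\lambda$, is unstable. The number of unstable modes and their growth rates are at least of order $1/\lambda$.

## 1 Introduction

Procurement contracts, licenses and advertising slots are often sold in separate auctions that run at the same time, although bidders care about the combinations they win. Types and bids are then vectors. The differential equations that describe single-item equilibria are no longer available, and computing a Bayesian Nash equilibrium (BNE) is hard in general (Cai & Papadimitriou, 2014).

Learning offers a numerical route (Bichler et al., 2021). Kohring et al. (2023) made it much cheaper by replacing the allocation rule with a softmax, so that utilities can be differentiated sample by sample. Their *smooth market* performs well in simultaneous auctions of up to eight items. Those experiments leave out synergies, so the game splits into single-item auctions. For one-dimensional types, symmetric gradient play has since been shown to converge globally (Bichler et al., 2026). It is natural to ask what first-order learning does when the game does not split, and whether it can still be made to compute equilibria efficiently.

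The following informal example indicates that something new happens.

**Example 1.1.** Two complementary items are for sale. A bidder would like to win both or neither, so she wants her two bids to compare with the rival's in the same way. Suppose the rival uses the trailing digits of his first bid to encode his second bid. Copying this convention moves her first bid very little, and it aligns the two outcomes whenever the first auction is close. The convention therefore reinforces itself, however weak the complementarity is.

We make this coordination motive precise. The setting throughout has two symmetric bidders and pairwise synergies that are common knowledge. Our contributions are as follows.

- **A potential.** A surrogate market, in which the winner of an item pays the loser's value plus a constant, is an exact potential game (Proposition 4.1). The same potential is nondecreasing along gradient play in the real auction, as long as bids keep a density with bounded marginals (Theorem 5.1).
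- **Existence and computation.** Under Assumption 4.2, surrogate equilibria translate into equilibria of the auction. This gives a polynomial-time approximation algorithm for any number of complements (Theorem 4.5). The strict form of the assumption gives exact equilibria (Theorem 4.4). For complements, the assumption always holds in all-pay auctions. In first-price auctions it is a real restriction, and it excludes the uniform prior when the rival is sure to take part.
- **Bunching and instability.** With nonzero synergy, no bid distribution with a density is a local maximum of the potential (Theorem 5.2). At low temperature, rest points of the smooth market near such a distribution are unstable, under the regularity conditions of Theorem 5.4. These two results do not need Assumption 4.2.

## 2 Related Work

Single-item first-price auctions are neither monotone nor Minty games (Bichler et al., 2023). Convergence has instead been approached through comparison principles (Bichler et al., 2026) and refinements of coarse correlated equilibrium (Bürgermeister et al., 2026). Approximation algorithms for one item are due to Chen & Peng (2023) and, for symmetric bidders, Filos-Ratsikas et al. (2026). These works use one-dimensional types.

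Simultaneous auctions with synergies go back to Krishna & Rosenthal (1996). Gentry et al. (2023) estimate a model that, like ours, combines private stand-alone values with stable preferences over combinations. For complements, Gentry et al. (2019) prove existence on finite bid grids and, with several global bidders and continuous bids, under endogenous tie-breaking. Szentes & Rosenthal (2003) construct complete-information equilibria with lower-dimensional support. Rabinovich et al. (2013) compute equilibria by fictitious play, with a guarantee that is conditional on convergence. We know of no earlier potential for this model, and of no earlier algorithm for it that is polynomial in the number of items.

Several of our tools are standard. Potential games are due to Monderer & Shapley (1996). Moving an equilibrium between payment rules by matching expected payments is the idea behind revenue equivalence (Myerson, 1981), which Szentes (2005) developed for several objects. Our iteration count follows the non-convex Frank–Wolfe analysis (Lacoste-Julien, 2016). Locating eigenvalues of non-normal operators from limits of traces is in the spirit of Tilli (1999).

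## 3 Preliminaries

### 3.1 Simultaneous Auctions as Bayesian Games

There are $m\ge2$ items. Two bidders independently draw types $v,v'\in[0,1]^m$ from a prior $F$ with marginals $F_k$. A bidder's values for different items may be correlated. Primes refer to the rival. The value of a bundle $x\in\{0,1\}^m$ is
$$V(v,x)=v\cdot x+\sum_{k<l}\alpha_{kl}x_kx_l ,$$
where $\alpha$ is a symmetric matrix with zero diagonal. The items are *complements* if $\alpha\ge0$. We write
$$a_k=\sum_l\alpha_{kl},\qquad A_k=\sum_l|\alpha_{kl}|,\qquad M=\sum_k(1+A_k).$$

Bids lie in $[0,\infty)^m$. Each item goes to the higher bidder, and ties are broken by independent fair coins. Since $V$ is multilinear, we may set $x_k=1,\frac12,0$ when $b_k$ is greater than, equal to, or less than $b_k'$. For a parameter $\kappa\in[0,1]$, the payment for item $k$ is
$$b_k\,X(x_k),\qquad X(s)=\kappa+(1-\kappa)s .$$
The case $\kappa=0$ is the first-price auction and $\kappa=1$ is the all-pay auction. After rescaling bids, $0<\kappa<1$ is the first-price auction in which the rival stays away with probability $\kappa$. Section 5 also allows the second-price payment $b_k'x_k$.

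### 3.2 Equilibria

A *strategy* $\gamma$ is a joint law of $(v,b)$ with type marginal $F$. It is *pure* if $b=\beta(v)$. Let $\bar u(v,b;\gamma)$ be the interim utility against $\gamma$. We call $\gamma$ a symmetric ex ante *$\varepsilon$-BNE* if
$$\mathbb E_F\sup_b\bar u(v,b;\gamma)-\mathbb E_\gamma\,\bar u(v,b;\gamma)\le\varepsilon .$$

The *rank* $s_k\in[0,1]$ of a bid $b_k$ is its quantile in its own marginal law. Atoms are spread out by independent uniform noise. A *rank strategy* is a strategy whose bid marginals are uniform on $[0,1]$.

A bid law $\mu$ is *diffuse* if it has a density $h$ whose marginal densities $h_k$ are bounded. For a law with a density, put
$$t_{kl}(b)=\mu(b_l'<b_l\mid b_k'=b_k).$$

### 3.3 Gradient Play and the Smooth Market

Against a bid law with a density, the utility gradient at almost every $b$ is
$$g_k=h_k(b_k)\Big(v_k+\sum_l\alpha_{kl}t_{kl}(b)\Big)-\pi_k(b_k),\tag{1}$$
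where $\pi_k$ is the derivative of the expected payment for item $k$. *Gradient play* moves a shared pure strategy by $\partial_t\beta(v)=g(v)$, without projection.

The smooth market at temperature $\lambda$ uses $x_k=\sigma((b_k-b_k')/\lambda)$, where $\sigma$ is the logistic function. Its payments are
$$b_kX(x_k)+\lambda\rho\big((b_k-b_k')/\lambda\big).\tag{2}$$
Here $\rho$ is a fixed smooth function whose second and third derivatives are $O(e^{-|t|/2})$. The choice $\rho=0$ smooths the payments of Section 3.1. The choice $\kappa=0$, $\rho(t)=-t\sigma(t)$ smooths the second price. The prices of Kohring et al. (2023) have the form (2) with a corner in $\rho$; Remark F.1 treats them.

We write $g^\lambda[\beta]$ for the gradient field of the smooth market. A *rest point* is a zero of this field.

## 4 A Potential for Simultaneous Auctions

### 4.1 The Surrogate Market

The surrogate market keeps the allocation rule and changes the prices. The winner of item $k$ pays $v_k'+a_k/2$, so the interim utility is
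$$w(v,b;\gamma)=\mathbb E'\Big[V(v,x)-\sum_k(v_k'+a_k/2)\,x_k\Big].$$
The simulator knows both types, so this market can be sampled. Let $\operatorname{gap}(\gamma)=\mathbb E_F\sup_b w-\mathbb E_\gamma w$. For two independent draws from $\gamma$, define
$$\Psi(\gamma)=\mathbb E\Big[v\cdot x+\tfrac12\sum_{k<l}\alpha_{kl}x_kx_l\Big].$$
This is the welfare per bidder with all synergies halved. It satisfies $|\Psi|\le M$, and it does not change when bids are replaced by their ranks.

**Proposition 4.1.** *For strategies $\gamma,\tilde\gamma$ and $\eta\in[0,1]$,*
$$\Psi\big((1-\eta)\gamma+\eta\tilde\gamma\big)=\Psi(\gamma)+\eta\big(\mathbb E_{\tilde\gamma}w(\cdot\,;\gamma)-\mathbb E_\gamma w(\cdot\,;\gamma)\big)+\eta^2Q,$$
*where $|Q|\le4M$. The same holds with the softmax allocation at any temperature.*

*Proof.* Let $\psi$ be the integrand of $\Psi$. Exchanging the bidders replaces $x$ by $\mathbf 1-x$. The sum of $\psi$ and its exchanged version is therefore
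$$V(v,x)-\sum_k(v_k'+a_k/2)x_k+\sum_kv_k'+\tfrac12\sum_{k<l}\alpha_{kl}.$$
The last two terms do not depend on the first bidder. Now expand the quadratic form $\Psi$ and use $|\psi|\le M$. ∎

### 4.2 From Ranks to Bids

Against a rank strategy, the surrogate utility on $[0,1]^m$ is
$$w(v,s)=v\cdot s+\sum_{k<l}\alpha_{kl}C_{kl}(s_k,s_l)-\sum_kP_k(s_k).\tag{3}$$
Here $C_{kl}$ is the joint distribution function of the ranks on items $k$ and $l$, and
$$P_k(y)=\mathbb E\big[(v_k+a_k/2)\mathbf 1\{s_k\le y\}\big].$$

The real auction produces the same expected payments if rank $y$ bids $P_k(y)/X(y)$. This bid has to increase with $y$. The next assumption, which involves only primitives, ensures that it does in equilibrium.

**Assumption 4.2.** For every item $k$ and $F_k$-almost every $z$, we have $z+a_k/2\ge0$ and
$$(1-\kappa)\,\mathbb E\big[(v_k-z)\mathbf 1\{z<v_k\le z+2A_k\}\big]\le\kappa\,(z+a_k/2)+(1-\kappa)\,\mathbb E\big[(z-v_k)\mathbf 1\{v_k<z-2A_k\}\big].$$
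The assumption is *strict* if the displayed inequality is strict almost everywhere.

The requirement $z+a_k/2\ge0$ holds whenever valuations are monotone, and in particular for complements. Given this, the assumption holds in the following cases.

1. *All-pay auctions*, with any prior. It is strict if $v_k+a_k/2>0$ almost surely.
2. *First-price auctions with an uncertain rival*, if $\kappa(v_k+a_k/2)>(1-\kappa)\min\{2A_k,1\}$ almost surely. It is then strict.
3. *Ordinary first-price auctions*, if distinct values of item $k$ are more than $2A_k$ apart.
4. *Ordinary first-price auctions*, if $v_k=0$ with probability $p$ and otherwise $v_k\ge\underline v$, where $p\,\underline v>2A_k$.

It fails for $\kappa=0$ when $A_k>0$ and $F_k$ has positive density near the bottom of its support.

**Proposition 4.3.** *Let $\gamma$ be a rank strategy with $\operatorname{gap}(\gamma)\le\delta\le1$.*

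*(a) Under Assumption 4.2 there are nondecreasing functions $B_k:(0,1]\to[0,1+A_k]$ with*
$$|XB_k-P_k|\le(6+A_k)\,\delta^{1/4}.$$
*If $\delta=0$ and the assumption is strict, then $P_k/X$ is strictly increasing.*

*(b) If strictly increasing functions $B_k\ge0$ satisfy $|XB_k-P_k|\le\theta$, then bidding $B_k(s_k)$ is a $(\delta+2m\theta)$-BNE of the auction.*

The proof is in Appendix A. Applying the proposition to a maximizer of $\Psi$ gives exact equilibria.

**Theorem 4.4.** *If Assumption 4.2 is strict, the auction has a symmetric BNE without ties that maximizes $\Psi$ over all strategies. It is pure if $F$ has a density. If $\alpha\ne0$, its bid law is singular with respect to Lebesgue measure. If moreover $m=2$, then given either bid, the other takes at most countably many values almost surely.*

See Appendix B. With two items, a two-dimensional continuum of types is thus bunched onto a very thin set of bids.

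### 4.3 Computing an Equilibrium

The algorithm is conditional gradient ascent on $\Psi$. Bids in the surrogate market are levels in $\{1,\dots,L\}^m$, chosen uniformly at first. One iteration has three steps.

1. Estimate $w$ from samples of the current strategy. Stop if best responses gain little.
2. Mix a small weight of the best response into the strategy.
3. Relabel each item's levels monotonically, so that they are again almost equally likely.

At the end, levels are converted into bids by Proposition 4.3.

Call $\alpha$ *balanced* if the items can be split into two groups, one possibly empty, with $\alpha_{kl}\ge0$ within groups and $\alpha_{kl}\le0$ across them. Complements are balanced.

**Theorem 4.5.** *Let Assumption 4.2 hold, and suppose that $\alpha$ is balanced or that $m$ is fixed. Given sample access to $F$ and $\varepsilon,p\in(0,1)$, the algorithm outputs a symmetric ex ante $\varepsilon$-BNE of the continuous-bid auction with probability at least $1-p$. The output is a randomized bidding program. Constructing it and evaluating it take time polynomial in $M$, $1/\varepsilon$ and $\log(1/p)$.*

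Arithmetic operations and random draws are counted at unit cost. For $|\alpha_{kl}|\le1$ we have $M\le m^2$. The prior needs no density, and no regularity of the iterates is assumed. The proof is in Appendix C. We have not tried to optimize the polynomial.

## 5 Gradient Learning under Synergies

We now turn to gradient ascent on bids in the auction itself. Assumption 4.2 is not needed in this section.

### 5.1 Gradient Play Climbs the Potential

**Theorem 5.1.** *Let $(\beta_t)_{0\le t\le T}$ be a jointly measurable family of uniformly bounded pure strategies. Suppose that their bid laws are diffuse with a common bound on the marginal densities, and that $\beta_t=\beta_0+\int_0^tg_\tau\,d\tau$ almost surely. Then*
$$\Psi(\beta_T)-\Psi(\beta_0)=\int_0^T\sum_k\mathbb E\big[\operatorname{Var}(g_{t,k}\mid\beta_{t,k})\big]\,dt\ \ge0 .$$

The proof is in Appendix D. The payment rule drops out because it affects all types with the same bid $b_k$ equally. The next theorem shows that $\Psi$ can be raised from any diffuse strategy, even an equilibrium. The improvement changes only trailing digits, as in Example 1.1.

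**Theorem 5.2.** *Let $\alpha\ne0$ and let $\gamma$ have atomless bid marginals. Suppose that one of the following holds.*

1. *The bid law has a nonzero absolutely continuous part.*
2. *$m=2$, and the conditional law of one bid given the other is not almost surely purely atomic.*

*Then there is $c>0$ such that, for all large $N$, one can raise $\Psi$ by at least $c/N$ by moving the ranks on a single item by at most $1/N$. The new rank is a deterministic function of the type and the old ranks.*

See Appendix E. Let $\beta^*$ be a bounded pure equilibrium with a diffuse law. Mapping the new ranks back through its quantile functions gives pure strategies that converge to $\beta^*$ in $L^2(F)$ and have larger potential. Since ties are null under $\beta^*$, the function $\Psi$ is continuous there. Hence no path that starts from one of these strategies, and satisfies the hypotheses of Theorem 5.1 on every finite horizon, converges to $\beta^*$. We do not assert that such paths exist. Section 5.2 treats the smooth market, where existence of the dynamics is not an issue.

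For two items, most priors admit no symmetric equilibrium with a density in the first place.

**Proposition 5.3.** *Let $m=2$ and $\alpha_{12}\ne0$. If a symmetric BNE has an absolutely continuous bid law, then the characteristic functions of $F_1$ and $F_2$ vanish at $2\pi j/\alpha_{12}$ for every integer $j\ne0$.*

*Proof.* Almost every bid is an interior maximizer at which (1) holds and $h_k>0$. So $v_k=\pi_k(b_k)/h_k(b_k)-\alpha_{12}t_{kl}(b)$ almost surely. The conditional rank $t_{kl}(b)$ is uniform on $[0,1]$ and independent of $b_k$. Thus $F_k$ is a convolution with a uniform law on an interval of length $|\alpha_{12}|$. ∎

For uniform values on $[0,1]$, this rules out such equilibria unless $1/\alpha_{12}$ is an integer.

### 5.2 Instability of the Smooth Market

Let $J$ be the derivative of $g^\lambda$ on $L^\infty(F;\mathbb R^m)$. We count eigenvalues with algebraic multiplicity, and a point of the essential spectrum as infinitely many. A bid law is *$C$-spread at scale $\lambda$* if each marginal gives mass at most $C\lambda$ to every interval of length $\lambda$. This holds if the marginal densities are at most $C$.

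**Theorem 5.4.** *Let $\alpha\ne0$, let $\mu$ be diffuse, and let $C>0$. There is $r^*>0$, depending only on $\alpha$ and $\mu$, such that for every $r\in(0,r^*)$ there are $c,\varepsilon_0>0$ with the following property. Let $\lambda<\varepsilon_0$, let $F$ be any atomless prior, and let $\beta$ be a pure strategy with $|\beta|\le C$ such that*

1. *its bid law is $C$-spread at scale $\lambda$;*
2. *its bid law is within total variation distance $\varepsilon_0$ of $\mu$;*
3. *$\|g^\lambda[\beta]\|_{L^1(F)}\le\varepsilon_0$.*

*Then $J$ has at least $c/\lambda$ eigenvalues with real part above $r/\lambda$. If $\beta$ is a rest point, it is Lyapunov unstable in $L^\infty$, both for the gradient flow and for gradient ascent with any fixed step size. For $m=2$, one can take*
$$r^*=\frac{|\alpha_{12}|}{2\pi}\,\max_k\|h_k\|_\infty\,\max_{\xi>0}\frac{\pi\xi^2}{\sinh\pi\xi}\ \approx\ 0.056\,|\alpha_{12}|\max_k\|h_k\|_\infty .$$

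*Proof sketch.* To leading order, $J$ differentiates along $b_k$ and applies an integral operator to the types that tie on item $k$. The derivative has imaginary spectrum. For one item the integral operator is a real number, and the product is a harmless transport. Synergy adds a skew-symmetric part to the integral operator, so the product acquires real eigenvalues of both signs. Appendix F turns this into a statement about the true spectrum. ∎

Lowering the temperature reduces the smoothing bias, but it also speeds up the instability. Symmetric perturbations form an invariant subspace, so giving each bidder a separate policy does not remove it.

The theorem concerns gradient ascent in function space, and it does not cover a fixed neural parametrization. It also leaves open whether stable policies with rapidly oscillating bid densities can be close to an equilibrium in $L^2$.

### 5.3 An Explicit Market

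Let $m=2$ and $0<|\alpha_{12}|<1/4$. Let $s$ be uniform on the unit square and put
$$v_1=\tfrac12+\tfrac14s_1-\alpha_{12}s_2,\qquad v_2=\tfrac12+\tfrac14s_2-\alpha_{12}s_1 .$$
Then $P_k(y)=y/2+y^2/8$. The utility (3) is strictly concave, and each type's own rank maximizes it. By Proposition 4.3(b), the first-price auction has the linear equilibrium $b_k=\frac12+\frac18s_k$.

Its bids are uniform on a square, with $h_k=8$. By Lemma D.1, the smooth gradient with $\rho=0$ tends to zero there. For small $\lambda$, Theorem 5.4 therefore gives growth rates above $0.44\,|\alpha_{12}|/\lambda$ at this equilibrium.

The all-pay auction with this prior has the diffuse equilibrium $b_k=P_k(s_k)$. By Theorem 4.4, it also has a second pure equilibrium with singular bids.

## 6 Conclusion and Future Work

Can first-order methods compute equilibria once the items interact? For two symmetric bidders with known pairwise complementarities, and under Assumption 4.2, they can do so in polynomial time. The method works with distributions of ranks in a surrogate market. Gradient ascent on bids meets an obstacle, because synergy makes smooth bid distributions unstable at low temperature.

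Three extensions remain open: more than two bidders, privately known synergies, and first-price priors outside Assumption 4.2. The first two break the symmetry used in Proposition 4.1. In the third, the potential survives but the implied bids need not be monotone.

## References

- Bichler, M., Fichtl, M., Heidekrüger, S., Kohring, N., and Sutterer, P. Learning equilibria in symmetric auction games using artificial neural networks. *Nature Machine Intelligence*, 3, 2021.
- Bichler, M., Hierhager, P., and Höhener, J.-S. Global last-iterate convergence of symmetric gradient play in Möbius pricing games. arXiv:2611.28897, 2026.
- Bichler, M., Lunowa, S. B., Oberlechner, M., Pieroth, F. R., and Wohlmuth, B. On the convergence of learning algorithms in Bayesian auction games. arXiv:2311.15398, 2023.
- Bürgermeister, J., Durmann, J., Bichler, M., Ahunbay, M. Ş., Pradelski, B., and Scarsini, M. Simultaneous gradient learning in first-price auctions. arXiv:2610.38487, 2026.
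- Cai, Y. and Papadimitriou, C. Simultaneous Bayesian auctions and computational complexity. *EC*, 2014.
- Chen, X. and Peng, B. Complexity of equilibria in first-price auctions under general tie-breaking rules. arXiv:2303.16388, 2023.
- Filos-Ratsikas, A., Giannakopoulos, Y., Hollender, A., and Kokkalis, C. Settling the complexity of equilibrium computation in symmetric first-price auctions. arXiv:2603.24317, 2026.
- Gentry, M., Komarova, T., and Schiraldi, P. Preferences and performance in simultaneous first-price auctions: A structural analysis. *Review of Economic Studies*, 90, 2023.
- Gentry, M., Komarova, T., Schiraldi, P., and Shin, W. On monotone strategy equilibria in simultaneous auctions for complementary goods. *Journal of Mathematical Economics*, 85, 2019.
- Gohberg, I. C. and Krein, M. G. *Introduction to the Theory of Linear Nonselfadjoint Operators*. AMS, 1969.
- Henry, D. *Geometric Theory of Semilinear Parabolic Equations*. Springer, 1981.
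- Kohring, N., Pieroth, F. R., and Bichler, M. Enabling first-order gradient-based learning for equilibrium computation in markets. *ICML*, 2023.
- Krishna, V. and Rosenthal, R. W. Simultaneous auctions with synergies. *Games and Economic Behavior*, 17, 1996.
- Lacoste-Julien, S. Convergence rate of Frank–Wolfe for non-convex objectives. arXiv:1607.00345, 2016.
- Monderer, D. and Shapley, L. S. Potential games. *Games and Economic Behavior*, 14, 1996.
- Myerson, R. B. Optimal auction design. *Mathematics of Operations Research*, 6, 1981.
- Rabinovich, Z., Naroditskiy, V., Gerding, E. H., and Jennings, N. R. Computing pure Bayesian-Nash equilibria in games with finite actions and continuous types. *Artificial Intelligence*, 195, 2013.
- Schlesinger, D. and Flach, B. Transforming an arbitrary minsum problem into a binary one. Technical report, TU Dresden, 2006.
- Simon, B. *Trace Ideals and Their Applications*. Second edition, AMS, 2005.
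- Szentes, B. Equilibrium transformations and the revenue equivalence theorem. *Journal of Economic Theory*, 120, 2005.
- Szentes, B. and Rosenthal, R. W. Three-object two-bidder simultaneous auctions: Chopsticks and tetrahedra. *Games and Economic Behavior*, 44, 2003.
- Tilli, P. Some results on complex Toeplitz eigenvalues. *Journal of Mathematical Analysis and Applications*, 239, 1999.

## A Proof of Proposition 4.3

**(a)** Fix $k$ and drop it from $a,A,P$. Let $R=\max_{\tilde s}w(v,\tilde s)-w(v,s)$, so that $\mathbb ER\le\delta$. Take two independent draws from $\gamma$. Write $z,z'$ for their values of item $k$, $y,y'$ for their ranks on it, and $R,R'$ for their regrets.

Suppose $y>y'$ and $z<z'$. Let each draw deviate to the other's rank on item $k$, and add the two gains. The terms in $P$ cancel. Each increment of $C_{kl}$ between $y'$ and $y$ lies in $[0,y-y']$. Hence
$$(z'-z-A)(y-y')\le R+R'.$$
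Define
$$I=|z-z'|\,\mathbf 1\{|z-z'|>2A,\ (z-z')(y-y')<0\}.$$
Then $I\le1$ and $I\,|y-y'|\le2(R+R')$.

The function $B=P/X$ takes values in $[0,1+A]$ and is locally absolutely continuous on $(0,1]$. Since $P'(y)=\mathbb E[z+a/2\mid y]$, for almost every $y$ we have
$$X(y)^2B'(y)=\mathbb E\big[\kappa(z+a/2)+(1-\kappa)(z-z')\mathbf 1\{y'<y\}\ \big|\ y\big].$$
Distinguishing four ranges of $z'$ shows that, almost surely,
$$(z-z')\mathbf 1\{y'<y\}\ge(z-z')\big(\mathbf 1\{z'<z-2A\}+\mathbf 1\{z<z'\le z+2A\}\big)-I .$$
Assumption 4.2 now gives $X^2B'\ge-\mathbb E[I\mid y]$.

If $\delta=0$, then $I=0$ almost surely. So $B'\ge0$ almost everywhere, with strict inequality under the strict assumption.

If $\delta>0$, put $\theta=\delta^{1/4}$ and $\tilde B(y)=\inf_{[y,1]}B$. This function is nondecreasing and satisfies $0\le\tilde B\le B$. Splitting at $|y-y'|=\theta^2$ gives
$$\mathbb EI\le2\theta^2+4\delta/\theta^2=6\theta^2.$$
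For $y\ge\theta$, since $X$ is nondecreasing and $X(y)\ge y$,
$$P(y)-X(y)\tilde B(y)\le X(y)\int_y^1\frac{\mathbb E[I\mid\tilde y]}{X(\tilde y)^2}\,d\tilde y\le\frac{\mathbb EI}{\theta}\le6\theta .$$
For $y<\theta$, the left side is at most $P(y)\le(1+A)\theta$. So $\tilde B$ has the required properties.

**(b)** The rival's bids are atomless. A bid $b_k$ beats exactly the ranks below $y_k=\sup\{y:B_k(y)<b_k\}$, where $\sup\emptyset=0$. Its expected payment is $b_kX(y_k)\ge P_k(y_k)-\theta$. This follows by taking the limit from the left, and it is trivial if $y_k=0$.

Every deviation therefore earns at most $\max_sw(v,s)+m\theta$. The prescribed bid earns at least $w(v,s)-m\theta$. Taking expectations proves the claim. ∎

## B Proof of Theorem 4.4

Rank strategies form a weakly compact set. The integrand of $\Psi$ is bounded and continuous away from ties, and ties are null for every rank strategy. So $\Psi$ attains its maximum over this set at some $\gamma^*$. Every strategy has the same potential as its ranks, so $\gamma^*$ maximizes $\Psi$ over all strategies.

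Apply Proposition 4.1 with a measurable best response $\tilde\gamma$ and let $\eta\to0$. This gives $\operatorname{gap}(\gamma^*)=0$. By Proposition 4.3, bidding $P_k(s_k)/X(s_k)$ is a BNE. Its bids are strictly increasing in the ranks, so it has no ties and has the same potential.

By (3), the function $v\mapsto\max_sw(v,s)$ is convex, and every maximizing $s$ is a subgradient. The maximizer is thus unique for Lebesgue-almost every $v$. This gives purity when $F$ has a density. The remaining claims follow from maximality and Theorem 5.2, whose proof does not use this theorem. ∎

## C Proof of Theorem 4.5

Fix $\delta\in(0,1)$, to be chosen at the end, and set
$$\eta=\frac{\delta}{32M},\qquad L=\Big\lceil\frac{512M^2}{\delta^2}\Big\rceil .$$
We maintain the invariant that every level of every item has probability at most $2/L$. *Jittering* replaces each level $j$ by an independent uniform point of $(j-1,j]$. It leaves $\Psi$ unchanged.

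Every estimate below is a mean of polynomially bounded variables and uses fresh samples. There are polynomially many estimates. By Hoeffding's inequality and a union bound, polynomial sample sizes make them all accurate with probability at least $1-p$. We condition on this event.

**Step 1: best responses.** On levels, $w(v,\cdot\,;\gamma)$ is determined by the $O(m^2L^2)$ numbers
$$\mathbb E'x_k,\qquad\mathbb E'[x_kx_l],\qquad\mathbb E'[v_k'x_k].$$
Estimate them so that the resulting $\hat w$ satisfies $|\hat w-w|\le\delta/16$ for all types and levels. Let $\mathrm{BR}(v)$ maximize $\hat w(v,\cdot)$.

For fixed $m$, this maximum is found by enumeration. Otherwise, note that the estimate of $\mathbb E'[x_kx_l]$ is an average of products of a nondecreasing function of $j_k$ and a nondecreasing function of $j_l$. It is therefore supermodular. If $\alpha$ is balanced, reversing the order of the levels in one group makes every pairwise term of $\hat w$ supermodular. A sum of unary and supermodular pairwise terms on ordered labels is maximized by one minimum cut of polynomial size (Schlesinger & Flach, 2006).

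Estimate $\mathbb E_F\hat w(v,\mathrm{BR}(v))-\mathbb E_\gamma\hat w$ to within $\delta/16$. Stop if the estimate is at most $\delta/2$.

**Step 2: ascent.** If we do not stop, the true gain of $\mathrm{BR}$ is at least $5\delta/16>\delta/4$. By Proposition 4.1, mixing it in with weight $\eta$ raises $\Psi$ by at least
$$\frac{\eta\delta}{4}-4M\eta^2=\frac{\delta^2}{256M}.$$

**Step 3: relabeling.** For each item, estimate the mixture's law of levels by a probability vector $\hat q$ with $\ell_1$ error at most $1/L$. Replace level $j$ by
$$\max\Big\{1,\Big\lceil L\Big(\sum_{i<j}\hat q_i+U\hat q_j\Big)\Big\rceil\Big\},$$
where $U$ is an independent uniform variable. Under $\hat q$ the result would be uniform, so the invariant is restored.

The new level is a nondecreasing function of a jittered level. The outcome on item $k$ therefore changes only if the new levels tie. This has probability at most $2/L$ and changes $x_k$ by at most $1/2$. So $\Psi$ falls by at most $M/L\le\delta^2/(512M)$.

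Each full iteration thus gains at least $\delta^2/(512M)$. Since $|\Psi|\le M$, there are at most $1024M^2/\delta^2$ full iterations. Sampling from the current strategy takes at most one best-response call, followed by the stored relabeling maps.

**Conversion to bids.** At termination, the true gain from deviating to any level vector is at most $11\delta/16$ in expectation. Let $\bar\gamma$ be the rank strategy of the jittered levels.

Each level vector corresponds to a box of ranks with sides at most $2/L$, and its utility is the average of $w(v,\cdot\,;\bar\gamma)$ over that box. This function is $(1+A_k)$-Lipschitz in $s_k$. Hence
$$\operatorname{gap}(\bar\gamma)\le\frac{11\delta}{16}+\frac{2M}{L}\le\delta .$$

Fix an item. Let $y_j$ be the probability of a level at most $j$. Estimate $X(y_j)$ and $P_k(y_j)$ to within $1/L$ for all $j$. By linear programming, choose
$$0\le B(1)\le\dots\le B(L)\le1+A_k$$
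to minimize the largest estimated value of $|X(y_j)B(j)-P_k(y_j)|$. By Proposition 4.3(a), the true largest value for this solution is at most $(6+A_k)\delta^{1/4}+O(M/L)$.

A bidder at level $j$, with jittered level $z$, bids $B(j)+z/L^2$. This bid is strictly increasing in her rank. Within a level, $X$ varies by at most $2/L$ and $P_k$ by at most $2M/L$. Proposition 4.3(b) therefore applies with $\theta=O(M\delta^{1/4})$.

The result is an $O(mM\delta^{1/4})$-BNE. Taking $\delta=(c\varepsilon/(mM))^4$ for a small absolute constant $c$ completes the proof. ∎

## D Proof of Theorem 5.1

Write $d=b-b'$. The following lemma is also used in Appendix F.

**Lemma D.1.** *Let $\mu$ be diffuse and $k\ne l$. Let $f$ be bounded, let $\varphi(t)=O(e^{-|t|/2})$ be bounded, and let $\zeta$ be bounded with limits $\zeta_\pm$ at $\pm\infty$. Then the functions*
$$Q_\lambda(b)=\int\lambda^{-1}\varphi(d_k/\lambda)\,\zeta(d_l/\lambda)\,f(b')\,d\mu(b')$$
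*are uniformly bounded. As $\lambda\to0$, they converge in $L^1(\mu)$ to*
$$\Big(\int\varphi\Big)\,h_k(b_k)\ \mathbb E\big[f(b')\,\zeta_{\operatorname{sgn}d_l}\ \big|\ b_k'=b_k\big].$$
*Suppose that laws $\mu^\lambda$ are $C$-spread at scale $\lambda$ and converge to $\mu$ in total variation. Then, for $f=1$, we may replace $\mu$ by $\mu^\lambda$ both in $Q_\lambda$ and in the norm, with the same limit.*

*Proof.* Both expressions are linear in $G=fh$. Since $h_k$ is bounded, both have $L^1(\mu)$ norm $O(\|G\|_{L^1(\mathbb R^m)})$, uniformly in $\lambda$. It therefore suffices to treat continuous $G$ with compact support. For such $G$, substitute $b_k'=b_k-\lambda t$ and use dominated convergence.

For the last claim, the integral of $\lambda^{-1}e^{-|d_k|/2\lambda}$ in either variable is bounded under $\mu$ and under $\mu^\lambda$. Each replacement thus costs at most a constant times the total variation distance. ∎

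Let $\Psi_\lambda$ be the potential with the softmax allocation. The chain rule and the symmetrization in Proposition 4.1 give, for almost every $t$,
$$\frac{d}{dt}\Psi_\lambda(\beta_t)=\sum_k\mathbb E\Big[g_k\ \mathbb E'\Big[\lambda^{-1}\sigma'(d_k/\lambda)\Big(v_k-v_k'+\sum_l\alpha_{kl}\big(\sigma(d_l/\lambda)-\tfrac12\big)\Big)\Big]\Big].$$
The inner expectation is bounded uniformly in $t$ and $\lambda$. Apply Lemma D.1 with $f=1$ and with $f(b')=\mathbb E[v_k'\mid b']$. The inner expectation converges in mean to
$$h_k(b_k)\Big(v_k-\mathbb E[v_k\mid b_k]+\sum_l\alpha_{kl}\big(t_{kl}(b)-\tfrac12\big)\Big).$$
Since $\mathbb E[t_{kl}\mid b_k]=\frac12$, formula (1) shows that this equals $g_k-\mathbb E[g_k\mid b_k]$.

Now integrate over $t$ and let $\lambda\to0$. The gradients $g$ are uniformly bounded, and $\Psi_\lambda\to\Psi$ at both end points because ties are null. The identity follows by dominated convergence. ∎

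## E Proof of Theorem 5.2

**Lemma E.1.** *Let $\nu$ be a nonzero finite absolutely continuous measure on $\mathbb R^n$. Let*
$$S(b,b')=\sum_lc_l\operatorname{sgn}(b_l-b_l')\qquad\text{with }c\ne0.$$
*Then $S(b,b')+S(b',b'')+S(b'',b)\ne0$ on a set of positive $\nu^{\otimes3}$-measure. For $n=1$ it suffices that $\nu$ is atomless.*

*Proof.* Away from ties, the cyclic sum is $\sum_lc_l\epsilon_l$, where $\epsilon_l=\pm1$ is the orientation of the triple in coordinate $l$. This settles $n=1$.

In any cube, the triples with $\epsilon_l=\operatorname{sgn}c_l$ whenever $c_l\neq0$ make up a fraction at least $2^{-n}$ of all triples. By the Lebesgue density theorem, there is a cube in which $\nu$ has positive density outside a fraction less than $2^{-n}/3$. The claim follows. ∎

**Setup.** Pass to ranks and write $\omega=(v,s)$. In case 1, let item 1 be an item with a nonzero synergy. The absolutely continuous part of the bid law is dominated by the product of the marginals, so the rank law also has a nonzero absolutely continuous part. Let $E$ be a Borel set that carries this part and is null for the singular part.

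In case 2, let item 1 be the conditioning item. Let $E$ be the set where $s_2$ is not an atom of its conditional law given $s_1$.

Let $\gamma_y$ be the law of $\omega$ given $s_1=y$. In both cases, for almost every $y$, each $s_l$ with $l\ne1$ is atomless under $\gamma_y$ restricted to $E$.

The part of $\Psi$ that depends on the ranks on item 1 is $\frac14\mathbb E[\operatorname{sgn}(s_1-s_1')\,\Delta]$, where
$$\Delta(\omega,\omega')=v_1-v_1'+\tfrac12\sum_l\alpha_{1l}\operatorname{sgn}(s_l-s_l').$$

**The perturbation.** Cut $[0,1]$ into $N$ equal cells, and let $U$ be the fractional part of $Ns_1$. Let $p_2,p_3$ be the Legendre polynomials of degrees two and three on $[0,1]$, normalized by $p_i(1)=1$. Take measurable functions $f_2,f_3$ of $\omega$ that vanish outside $E$ and are bounded by $1/4$.

Let $\tilde U$ be the $U$-quantile of the density $1+f_2(\omega)p_2+f_3(\omega)p_3$. Move $s_1$ to relative position $\tilde U$ in its own cell, and call the result $\gamma_N$. Outside $E$ nothing moves. Only comparisons within a cell change, and two draws share a cell with probability $1/N$. Therefore
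$$N\big(\Psi(\gamma_N)-\Psi(\gamma)\big)=\tfrac14\,\mathbb E\Big[\big(\operatorname{sgn}(\tilde U-\tilde U')-\operatorname{sgn}(U-U')\big)\Delta\ \Big|\ \text{same cell}\Big].\tag{4}$$

**The limit.** Adjoin $f_2$, $f_3$ and $\mathbf 1_E$ to $\omega$ as further coordinates. Given a common cell, the law of $(\omega,\omega',U,U')$ converges weakly to
$$\int\gamma_y\otimes\gamma_y\,dy\ \otimes\ \mathrm{Leb}^{\otimes2}.$$
To see this, test against a product $e(\omega)e'(\omega')c(U)c'(U')$, and put $\bar e(y)=\int e\,d\gamma_y$. The expectation is
$$N\sum_{\text{cells}}\int_{\text{cell}}\bar e\,c(U)\,dy\int_{\text{cell}}\bar e'\,c'(U)\,dy .$$
For continuous $\bar e,\bar e'$ this tends to $\int\bar e\bar e'\int c\int c'$. The expression is bounded by a constant times $\|\bar e\|_2\|\bar e'\|_2$, so the same limit holds in general.

The integrand in (4) vanishes if neither draw lies in $E$. If one does, there are almost surely no ties under the limit law. So the integrand is almost everywhere continuous, and we may pass to the limit.

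For independent uniform $U,U'$, we have $\mathbb E\operatorname{sgn}(U-U')=0$. Since $p_2$ and $p_3$ are orthogonal to affine functions,
$$\mathbb E\operatorname{sgn}(\tilde U-\tilde U')=c_0\big(f_2(\omega)f_3(\omega')-f_3(\omega)f_2(\omega')\big),$$
where
$$c_0=\iint\operatorname{sgn}(u-u')\,p_2(u)\,p_3(u')\,du\,du'=-\tfrac1{35}.$$
As $\Delta$ is antisymmetric, (4) converges to
$$\frac{c_0}{2}\int dy\iint\Delta(\omega,\omega')\,f_2(\omega)\,f_3(\omega')\,d\gamma_y\,d\gamma_y .$$

Suppose this were zero for all admissible $f_2,f_3$. Then, for almost every $y$, $\Delta$ would vanish $\gamma_y\otimes\gamma_y$-almost everywhere on $E\times E$. Its cyclic sums over triples would vanish too. The values $v_1$ cancel in these sums, so this contradicts Lemma E.1.

Hence some choice gives a nonzero limit. Changing the sign of $f_2$ if necessary makes it positive. ∎

## F Proof of Theorem 5.4

If the spectral claim fails for some $r$, there is a sequence $\lambda\to0$ of priors and strategies with the following properties. The bid laws $\mu^\lambda$ are $C$-spread and converge to $\mu$ in total variation. The gradients tend to zero in mean. The number of eigenvalues of $\lambda J$ with real part above $r$ is $o(1/\lambda)$.

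We define $r^*$ in Step 3 and derive a contradiction for $r<r^*$. Below, $\|\cdot\|_2$ is the Hilbert–Schmidt norm on $L^2(F;\mathbb C^m)$, and constants do not depend on $\lambda$.

**Step 1: the Jacobian.** Put $n_k(v)=v_k-(1-\kappa)\beta_k(v)$ and $D_k=n_k(v)+\sum_l\alpha_{kl}x_l$. Then
$$g_k^\lambda=\mathbb E'\big[\lambda^{-1}\sigma'(d_k/\lambda)D_k-X(x_k)-\rho'(d_k/\lambda)\big].\tag{5}$$
Differentiating gives $\lambda J=\mathsf A+\mathsf K$. Here $\mathsf A$ is multiplication by the symmetric matrix $\lambda\nabla_b^2\bar u^\lambda$. The integral operator $\mathsf K$ has kernels
$$\mathsf K_{kk}=-\lambda^{-1}\sigma''(d_k/\lambda)D_k+O(e^{-|d_k|/2\lambda}),$$
$$\mathsf K_{kl}=-\alpha_{kl}\lambda^{-1}\sigma'(d_k/\lambda)\,\sigma'(d_l/\lambda)\qquad(l\ne k).$$
The entries of $\mathsf A(v)$ are $-\mathbb E'\mathsf K_{kl}+O(\lambda)$.

The spread condition and Schur's test give constants $C_1,C_2$ with
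$$\|\mathsf A\|,\ \|\mathsf K\|\le C_1,\qquad\lambda\,\mathbb E'|\mathsf K(v,v')|^2\le C_2 .$$
In particular $\lambda\|\mathsf K\|_2^2\le C_2$. Since $\int\sigma''=0$ and $\sigma'(\pm\infty)=0$, Lemma D.1 gives $\mathbb E|\mathsf A(v)|^2\to0$. Consequently
$$\lambda\|\mathsf A\mathsf K\|_2^2\to0.\tag{6}$$

Let $\mathsf K^\circ$ be the diagonal operator with kernels $-\lambda^{-1}\sigma''(d_k/\lambda)D_k$. The same lemma shows that $\lambda\|\mathsf K-\mathsf K^\circ\|_2^2\to0$. Thus $\lambda\operatorname{tr}\mathsf K^p$ and $\lambda\operatorname{tr}(\mathsf K^\circ)^p$ have the same limit for each $p\ge2$.

For fixed $\lambda$, the kernel of $\mathsf K$ is a continuous function of types and bids in a compact set. So $\mathsf K$ is compact on both $L^2$ and $L^\infty$, and it maps $L^2$ into $L^\infty$. Eigenvalues outside the spectrum of $\mathsf A$ are therefore the same on both spaces, with the same multiplicities. Since $F$ is atomless, the spectrum of $\mathsf A$ lies in the essential spectrum of $\mathsf A+\mathsf K$ on both spaces.

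**Step 2: traces.** Apply Lemma D.1 to (5). The last two terms of (5) converge to a function of $b_k$ alone. Since $g^\lambda\to0$ and $h_k>0$ holds $\mu$-almost surely, there is a function $c_k$ such that
$$n_k(v)-N_k(\beta(v))\to0\ \text{ in probability},\qquad N_k(b)=c_k(b_k)-\sum_l\alpha_{kl}t_{kl}(b).$$
The $n_k$ are uniformly bounded. So $c_k$ can be taken bounded, and the convergence holds in mean.

The quantity $\lambda\operatorname{tr}(\mathsf K^\circ_{kk})^p$ is $\lambda$ times the integral of a cyclic product of $p$ kernels. We first record a stability property of this integral. Fix one of the $p$ points. Bound one kernel by $O(1/\lambda)$, and integrate out the other points along the remaining path using the spread condition. The result is $O(1)$. Consequently, changing the law of one point by $\epsilon$ in total variation changes the quantity by $O(\epsilon)$. So does changing $n_k$ at one point by $\epsilon$ in mean.

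We may therefore replace $n_k$ by $N_k$, and then $\mu^\lambda$ by $\mu$. Next approximate $N_k$ by a bounded continuous function, and $h$ by a mollification, which keeps the marginal bounds. For continuous data, substitute $b_k^i=y+\lambda\tau_i$ with $\tau_1=0$ and use dominated convergence. This gives
$$\lambda\operatorname{tr}(\mathsf K^\circ_{kk})^p\to(-\sigma'')^{*p}(0)\int h_k(y)^p\operatorname{tr}T_{k,y}^p\,dy.\tag{7}$$
Here $*p$ denotes the $p$-fold convolution, and $T_{k,y}$ acts on $L^2(\mu(\cdot\mid b_k=y))$ with kernel
$$N_k(b)+\sum_l\alpha_{kl}\mathbf 1\{b_l>b_l'\}.$$
The right side of (7) is stable under the same approximations, because the marginals are bounded. So (7) holds for the original data.

**Step 3: the limiting spectrum.** By the form of $N_k$, we have $T_{k,y}\mathbf 1=c_k(y)\mathbf 1$. The compression of $T_{k,y}$ to functions of mean zero equals the compression $S_{k,y}$ of the real antisymmetric kernel
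$$\tfrac12\sum_l\alpha_{kl}\operatorname{sgn}(b_l-b_l').$$
So the eigenvalues of $T_{k,y}$ are the real number $c_k(y)$ and the purely imaginary eigenvalues of $S_{k,y}$.

If $S_{k,y}=0$, this kernel has the form $f(b)-f(b')$, and its cyclic sums vanish. By Lemma E.1, $S_{k,y}\ne0$ for almost every $y$ with $h_k(y)>0$, provided $A_k>0$.

The Fourier transform of $\sigma''$ is $i\chi(\xi)$, where $\chi(\xi)=\pi\xi^2/\sinh\pi\xi$ is odd. Consider $dy\,d\xi/2\pi$ times counting measure on the nonzero eigenvalues $\theta$ of $T_{k,y}$. Let $\nu$ be its image under
$$(y,\xi,\theta)\mapsto-i\chi(\xi)\,h_k(y)\,\theta,$$
summed over $k$. By (7) and Fourier inversion,
$$\lambda\operatorname{tr}\mathsf K^p\to\int z^p\,d\nu(z)\qquad(p\ge2).\tag{8}$$

The measure $\nu$ has bounded support in $\mathbb R\cup i\mathbb R$, and $\int|z|^2d\nu<\infty$. Its part on $\mathbb R\setminus\{0\}$ is nonzero and symmetric, and it depends only on $\alpha$ and $\mu$. Let $r^*>0$ be the supremum of the support of this part.

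For $m=2$, pass to the conditional rank of the other bid. Then $S_{k,y}$ is $\alpha_{12}$ times the mean-zero antiderivative on $[0,1]$. Its eigenvalues are $\alpha_{12}/(2\pi ij)$ for integers $j\ne0$. This gives the stated value of $r^*$.

**Step 4: from traces to eigenvalues.** Along our sequence there is no essential spectrum to the right of $r$, so $\mathsf A\le r$. Fix $r'\in(r,r^*)$. Fix $R>4C_1$ such that $\nu$ is supported in $|z|\le R/2$. Let $\Omega$ be the complement, in the Riemann sphere, of
$$\{|z|\le R,\ \operatorname{Re}z\le r'\}.$$
This domain is conformally a disc. On a neighborhood of its closure, define the holomorphic function
$$\mathcal D_\lambda(z)=\det{}_2\big(I-(z-\mathsf A)^{-1}\mathsf K\big).$$

We use three standard facts about the regularized determinant (Gohberg & Krein, 1969, Chapter IV; Simon, 2005, Chapter 9).

- $|\det_2(I-T)|\le\exp(\|T\|_2^2/2)$.
- $\log\det_2(I-T)=-\sum_{p\ge2}\operatorname{tr}T^p/p$ when $\|T\|<1$.
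- The zeros of $\mathcal D_\lambda$ are the eigenvalues of $\mathsf A+\mathsf K$, with algebraic multiplicity.

By the first fact, $\lambda\log|\mathcal D_\lambda|\le C_3$ on $\overline\Omega$ for some constant $C_3$. For $|z|>R$, write
$$(z-\mathsf A)^{-1}\mathsf K=z^{-1}\mathsf K+z^{-1}(z-\mathsf A)^{-1}\mathsf A\mathsf K .$$
The second fact, together with (6) and (8), shows that $\lambda\log\mathcal D_\lambda\to G$ on $|z|>R$, where
$$G'(z)=\frac1{z^2}\int\frac{\zeta^2}{z-\zeta}\,d\nu(\zeta).\tag{9}$$

By the third fact and our hypothesis, $\mathcal D_\lambda$ has $o(1/\lambda)$ zeros in $\Omega$. They all lie in $|z|\le R/2$. Let $\mathcal B_\lambda$ be the Blaschke product of $\Omega$ with these zeros. The function $\lambda\log|\mathcal D_\lambda/\mathcal B_\lambda|$ is harmonic on $\Omega$, and it is at most $C_3$ by the maximum principle.

On $|z|\ge2R$, each Blaschke factor is bounded below in modulus by a fixed positive constant. Hence these harmonic functions converge to $\operatorname{Re}G$ there. By Harnack's theorem, a subsequence converges locally uniformly to a harmonic function on all of $\Omega$. Its complex derivative extends $G'$ holomorphically to $\Omega$.

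The set $\Omega\setminus(r',R/2]$ is connected and misses the support of $\nu$. So the extension agrees with (9) on this set. It follows that the Cauchy transform of the real-axis part of $\zeta^2\,d\nu(\zeta)$ extends holomorphically across $(r',R)$. By Stieltjes inversion, $\nu((r',R))=0$. This contradicts $r'<r^*$ and proves the spectral claim.

**Step 5: instability.** The field $g^\lambda$ is twice continuously differentiable on $L^\infty$. At a rest point, the time-one map of the flow has derivative $e^J$, and a gradient step of size $\eta>0$ has derivative $I+\eta J$. Both have spectral radius greater than one. A fixed point of a $C^2$ map on a Banach space whose derivative has spectral radius greater than one is unstable (Henry, 1981, Theorem 5.1.5). ∎

**Remark F.1.** For two bidders, the prices of Kohring et al. (2023) correspond to $\kappa=0$, with $\rho(t)=\max(-t,0)\,\sigma(t)$ for the first price and $\rho(t)=-\max(t,0)\,\sigma(t)$ for the second. In both cases $\rho''$ has a point mass at zero.

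Suppose the marginal bid densities $h_k^\lambda$ are bounded by $C$. The point mass adds to the formal linearization a constant multiple of
$$\eta_k\mapsto h_k^\lambda(\beta_k)\big(\eta_k-\mathbb E[\eta_k\mid\beta_k]\big).$$
This operator is self-adjoint and uniformly bounded. Including it in $\mathsf A$ changes $\mathsf A$ by $O(\lambda)$ in norm. This preserves (6) and gives $\mathsf A\le r+O(\lambda)<r'$ in Step 4. The spectral conclusion of Theorem 5.4 therefore also holds for these prices, for the formal linearization on $L^2(F)$.
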